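\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ps}{\mathcal P^{*}}
\newcommand{\pss}{\mathcal P^{**}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Two-Sided Perron-Frobenius Theorem for Non-Negative Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
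We characterize the sequences of non-negative $n\times n$ matrices that have uniformly positive time-varying analogs of both the left and the right Perron eigenvector. Two conditions are together necessary and sufficient: influence across time-varying cuts is reciprocated, and the two sides of a nearly closed cut grow at comparable rates. The matrices need not be stochastic and may have zero diagonal entries. This removes both hypotheses from a theorem of Parasnis, Franceschetti and Touri on strongly aperiodic stochastic chains. Our lower bound on the entries of the Perron vectors is doubly exponentially small in $n$, and we show that this is unavoidable in general. For the chains so characterized, we also determine when the left Perron sequence is unique. The positivity and uniqueness criteria extend to cooperative linear systems in continuous time.
\end{abstract}

\section{Introduction}

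By the Perron-Frobenius theorem, an irreducible non-negative matrix has positive left and right eigenvectors, each unique up to scaling. In a population model they are the reproductive values and the stable composition of the population. In an averaging network the left eigenvector lists the social powers of the agents. When the matrix changes with time, the eigenvectors become sequences of vectors, and the question is whether their entries stay bounded away from zero.

Parasnis, Franceschetti and Touri~\cite{PFT} answered this question for row-stochastic matrices whose diagonal entries are bounded away from zero. For such a strongly aperiodic stochastic chain, the right eigenvector is the all-ones vector. They proved that a uniformly positive left sequence exists if and only if the chain is \emph{approximately reciprocal}, and they left open the extension to non-negative matrices that are not stochastic.

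Their criterion fails if either hypothesis is dropped. Without positive diagonals, a dominant group can escape detection by changing its membership. Without stochasticity, one group can outgrow another even if all interactions are symmetric. We show that these two effects account for everything that can go wrong. The paper makes four contributions.
\begin{enumerate}
\item We introduce \emph{jet reciprocity} and \emph{growth balance}, and prove that a sequence of non-zero non-negative matrices has uniformly positive left and right Perron sequences if and only if it has both properties (Theorem~\ref{thm:main}). Stochastic chains are always growth-balanced. We therefore obtain a criterion for all stochastic chains (Corollary~\ref{cor:stoch}), and we recover \cite[Theorem 1]{PFT} in the strongly aperiodic case.
\item We give an explicit lower bound $p$ on the entries of these sequences. A family of non-stochastic examples shows that the resulting estimate of $\log\log(1/p)$ is optimal up to an absolute factor (Proposition~\ref{prop:sharp}).
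\item For chains with both properties, we characterize uniqueness of the left Perron sequence and bound the distance of the normalized matrix products from rank one (Theorem~\ref{thm:unique}).
\item We prove the corresponding positivity and uniqueness criteria for $\dot x=A(t)x$, where $A$ is locally integrable and has non-negative off-diagonal entries (Theorem~\ref{thm:ct}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:results} contains the main results, Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\medskip
\textit{Related Works:} For stochastic chains, left Perron sequences are the absolute probability sequences of Kolmogorov~\cite{Kol}. Touri and Nedi\'c~\cite{TN} introduced Class $\ps$, the stochastic chains that have a uniformly positive one, and showed that it contains the strongly aperiodic cut-balanced chains. The closest work to ours is~\cite{PFT}, which turned that sufficient condition into an equivalence. We take from~\cite{PFT} the telescoping argument for necessity, and the plan of inducting on the dimension over time intervals on which some cut carries little flow. The induction in~\cite{PFT} bounds the diagonal entries of matrix products from below. No such bound holds in our setting, so we compare row sums and column sums instead.

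Time-varying sets of states, called jets, and their construction from level sets of martingales go back to Blackwell~\cite{Bla} and Sonin~\cite{Son}. Flows across time-varying cuts appear in the absolute infinite flow property of~\cite{TNback} and in the balanced asymmetry condition of~\cite{BMbal}, which is a one-step reciprocity condition for sets of equal size. Bolouki and Malham\'e~\cite{BM} proved that a chain in Class $\ps$ is ergodic if and only if it has the infinite jet-flow property. The uniqueness criterion in Theorem~\ref{thm:unique} is their criterion, carried over to non-negative chains.

For non-stochastic products, the standard tool is Birkhoff's contraction theorem~\cite{Bir,Sen}. It underlies the nonstationary Ruelle-Perron-Frobenius theorem of Climenhaga and Hemenway~\cite{CH}, which also covers infinite dimensions and assumes uniform cone contraction over windows of a fixed length. We make no such assumption: links may fade or stay inactive for unbounded periods. Principal vectors of stationary random products are studied in~\cite{MS}. Cohn and Nerman~\cite{CN} represented non-negative products by stochastic ones and characterized weak ergodicity, which concerns asymptotic proportionality rather than uniform positivity. Lemma~\ref{lem:doob} below is a representation of this standard kind.

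\medskip
\textbf{Terms and Notation:} Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\bar S=[n]\setminus S$. We write $\one$ for an all-ones vector and $e_i$ for a coordinate vector. Inequalities are entry-wise. For a matrix or vector $M$, the norm $\|M\|$ is the sum of the absolute values of its entries. A non-negative vector is stochastic if its entries sum to $1$. A non-negative matrix is stochastic (substochastic) if its row sums equal $1$ (are at most $1$). The submatrix of $A=(a_{ij})$ with rows in $S$ and columns in $T$ is $A_{ST}$, and $A_S=A_{SS}$. Backward products are written $A(t:s)=A(t-1)\cdots A(s)$, with $A(s:s)=I$. In discrete time, $[s,t]$ is an interval of integers.

Let $M$ be a non-negative, possibly rectangular matrix with no zero row or column. Then $\rho(M)$ denotes the least number such that any two row sums of $M$, and any two column sums of $M$, are within a factor $\rho(M)$ of each other.

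\section{Preliminaries}\label{sec:prelim}

A \emph{non-negative chain} is a sequence $\{A(k)\}_{k\ge0}$ of non-zero non-negative $n\times n$ matrices.

\begin{definition}[\textbf{Perron Sequences and Class $\pss$}]
Sequences of stochastic vectors $\{\pi(k)\}$ and $\{v(k)\}$ are, respectively, a \emph{left} and a \emph{right Perron sequence} if there are scalars $\lambda(k),\mu(k)>0$ with
\[
\pi^T(k+1)A(k)=\lambda(k)\pi^T(k),\qquad A(k)v(k)=\mu(k)v(k+1)\qquad(k\ge0).
\]
Such a sequence is \emph{uniformly positive} if all its entries are at least some $p>0$. Class $\pss$ consists of the chains that have a uniformly positive sequence of each kind.
\end{definition}

For a stochastic chain, $\lambda(k)=1$, so the left Perron sequences are the absolute probability sequences. Moreover, $v(k)=\one/n$ is a right Perron sequence. Thus Class $\ps$ is exactly the set of stochastic chains in $\pss$.

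Multiplying $A(k)$ by a positive scalar does not change the Perron sequences. \emph{We therefore always normalize $A(k)$ so that its largest row sum is $1$}, and all discrete-time conditions refer to the normalized chain. In particular,
\begin{equation}\label{eq:norm}
1\le\|A(k)\|\le n .
\end{equation}

The following notions are those of~\cite{PFT,TN}, applied to non-negative chains.

\begin{definition}[\textbf{Strong Aperiodicity, Approximate Reciprocity, Infinite Flow Graph}]
A chain is \emph{strongly aperiodic} if $A(k)\ge\gamma I$ for some $\gamma>0$ and all $k$. It is \emph{approximately reciprocal} if there are $p_0>0$ and $\beta\ge0$ such that
\[
p_0\sum_{k=s}^{t-1}\|A_{S\bar S}(k)\|\le\sum_{k=s}^{t-1}\|A_{\bar SS}(k)\|+\beta
\qquad\text{for all }S\subset[n]\text{ and }s\le t.
\]
Its \emph{infinite flow graph} joins $i\ne j$ when $\sum_k(a_{ij}(k)+a_{ji}(k))=\infty$.
\end{definition}

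\begin{definition}[\textbf{Jets, Flows and Growth}]
A \emph{jet} $J$ on $[s,t]$ is a sequence of sets $J(s),\dots,J(t)\subset[n]$. Its complement $\bar J$ is taken at each time. The jet is \emph{proper} if $\emptyset\ne J(k)\ne[n]$ for all $k$. Its inflow, outflow and total flow are
\[
\In(J)=\sum_{k=s}^{t-1}\ \sum_{i\in J(k+1)}\ \sum_{j\notin J(k)}a_{ij}(k),\qquad
\Out(J)=\In(\bar J),\qquad F(J)=\In(J)+\Out(J).
\]
If no $J(k)$ is empty, let $A^J(k)$ be the submatrix of $A(k)$ with rows in $J(k+1)$ and columns in $J(k)$. The \emph{growth} of $J$ is
\[
N(J)=\|A^J(t:s)\|,\qquad\text{where }A^J(t:s)=A^J(t-1)\cdots A^J(s).
\]
A chain has the \emph{infinite jet-flow property}~\cite{BM} if $F(J)=\infty$ for every proper jet on $[0,\infty)$.
\end{definition}

Thus $N(J)$ is the total weight of the paths that never leave $J$.

\begin{remark}[\textbf{Reversal}]\label{rem:rev}
On an interval $[s,t]$, we may replace the chain by $A^T(t-1),\dots,A^T(s)$ and read every jet backwards. This exchanges rows with columns, inflows with outflows, and left with right Perron sequences. It preserves $F$, $N$, $\rho$ and~\eqref{eq:norm}. Whenever we argue by reversal, the normalization is used only through~\eqref{eq:norm}.
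\end{remark}

\begin{lemma}[\textbf{Stochastic Representation}]\label{lem:doob}
Let $v$ be a right Perron sequence with entries at least $p>0$. Put $V(k)=\diag(v(k))$ and $P(k)=\mu(k)^{-1}V(k+1)^{-1}A(k)V(k)$.
\begin{enumerate}[(a)]
\item $P(k)$ is stochastic, and $p^2A(k)\le P(k)\le p^{-2}A(k)$.
\item The formula $w(k)=V(k)\pi(k)/(\pi^T(k)v(k))$ is a bijection from the left Perron sequences of $\{A(k)\}$ onto the absolute probability sequences of $\{P(k)\}$.
\item For every proper jet $J$ on $[s,t]$, each row sum of $P^J(t:s)$ is at least $1-p^{-2}\In(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $P(k)\one=\one$ by the definition of $v$. The bounds in (a) follow from $p\le\mu(k)\le n\le1/p$. For (b), note that $\pi^T(k+1)A(k)$ is a positive multiple of $\pi^T(k)$ if and only if $w^T(k+1)P(k)$ is a positive multiple of $w^T(k)$. The last two vectors are stochastic, so that multiple must be $1$. For (c), let $c_k$ be the contribution of step $k$ to $\In(J)$. Each row sum of $P^J(k)$ is at least $(1-p^{-2}c_k)_+$, and the product of these numbers is at least $1-p^{-2}\sum_kc_k$.
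\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Discrete Time}

Our characterization uses the following two conditions.

\begin{definition}[\textbf{Jet Reciprocity}]
A chain is \emph{jet-reciprocal} if there is an $\alpha\in(0,1]$ such that every jet $J$ on every interval $[s,t]$ satisfies
\begin{equation}\label{eq:R}
\alpha\big(\In(J)+|J(s)|\big)\le\Out(J)+|J(t)|\le\alpha^{-1}\big(\In(J)+|J(s)|\big).
\end{equation}
\end{definition}

\begin{definition}[\textbf{Growth Balance}]
A chain is \emph{growth-balanced} if there are $\delta\in(0,1]$ and $C\ge1$ such that every proper jet $J$ on every finite interval satisfies
\begin{equation}\label{eq:G}
F(J)\le\delta\quad\Longrightarrow\quad N(\bar J)\le C\,N(J).
\end{equation}
\end{definition}

In~\eqref{eq:R}, the initial members of a jet count as inflow and the final members count as outflow. For constant jets these terms play the role of the slack $\beta$. Condition~\eqref{eq:G} involves only products of proper submatrices, and only over intervals on which the cut is nearly closed. The threshold $\delta$ may be as small as we like.

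\begin{example}
Neither condition implies the other. The constant chain $\diag(1,\frac12)$ is jet-reciprocal but not growth-balanced. The constant chain $\left(\begin{smallmatrix}1&0\\1/2&1/2\end{smallmatrix}\right)$ is growth-balanced but not jet-reciprocal. Constant jets do not suffice in~\eqref{eq:R}, even for stochastic chains. Indeed, the chain
\[
A(2k)=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},\qquad A(2k+1)=\begin{pmatrix}0&1\\1/2&1/2\end{pmatrix}
\]
is approximately reciprocal. However, the jet $J(2k)=\{1\}$, $J(2k+1)=\{2\}$ has zero inflow and unbounded outflow.
\end{example}

We begin with necessity.

\begin{proposition}[\textbf{Necessary Conditions for Class $\pss$}]\label{prop:nec}
A chain with a uniformly positive left or right Perron sequence is growth-balanced. A chain with both is also jet-reciprocal. If the entries of the sequences are at least $p$, one can take $\delta=p^2/2$, $C=2/p^2$ and $\alpha=p^6$.
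\end{proposition}

\begin{proof}
Let $v$ be a right Perron sequence with entries at least $p$, and write $\mu(t:s)=\mu(t-1)\cdots\mu(s)$. Let $J$ be proper with $F(J)\le p^2/2$. By Lemma~\ref{lem:doob}(c), the row sums of $P^J(t:s)$ are at least $1/2$. Undoing the diagonal scaling gives $N(J)\ge p\,\mu(t:s)/2$. On the other hand, $\|A(t:s)v(s)\|=\mu(t:s)$, so $N(\bar J)\le\|A(t:s)\|\le\mu(t:s)/p$. This proves~\eqref{eq:G}. The case of a left Perron sequence follows by reversal.

Now suppose that both sequences exist. The sequence $w$ in Lemma~\ref{lem:doob}(b) has entries in $[p^2,1]$. Put $f_{ij}(k)=w_i(k+1)P_{ij}(k)$. Then
\[
\sum_jf_{ij}(k)=w_i(k+1),\qquad\sum_if_{ij}(k)=w_j(k),\qquad p^4a_{ij}(k)\le f_{ij}(k)\le p^{-2}a_{ij}(k).
\]
Let $\In_f$ and $\Out_f$ denote flows computed with $f$ in place of $A$. Summing the increments of $\sum_{i\in J(k)}w_i(k)$ gives
\[
\In_f(J)+\sum_{i\in J(s)}w_i(s)=\Out_f(J)+\sum_{i\in J(t)}w_i(t).
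\]
The bounds on $f$ and $w$ now yield~\eqref{eq:R} with $\alpha=p^6$.
\end{proof}

The converse rests on the next proposition, which is the main technical result. Let $\varphi(s,t)$ denote the minimum of $F(J)$ over the proper jets on $[s,t]$.

\begin{proposition}[\textbf{Uniform Comparability of Row Sums and Column Sums}]\label{prop:main}
Let a finite or infinite chain satisfy \eqref{eq:R} and~\eqref{eq:G}, and put
\begin{equation}\label{eq:eps}
\eps=\frac{\min\{\alpha,\delta\}}{2n},\qquad R_*=(C/\eps)^{\eps^{-9(n-1)}}.
\end{equation}
Then the following hold for all $s\le t$.
\begin{enumerate}[(a)]
\item $A(t:s)$ has no zero row or column, and $\rho(A(t:s))\le R_*$.
\item If $\varphi(s,t)>1/\eps$, then $A(t:s)e_j\ge R_*^{-1}A(t:s)\one$ for every $j\in[n]$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:main}.

\begin{theorem}[\textbf{The Positivity Assertion for Non-Negative Chains}]\label{thm:main}
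For every non-negative chain, the following are equivalent.
\begin{enumerate}[(i)]
\item The chain has uniformly positive left and right Perron sequences.
\item The chain is jet-reciprocal and has a uniformly positive left or right Perron sequence.
\item The chain is jet-reciprocal and growth-balanced.
\end{enumerate}
Under (iii), both sequences can be chosen with all entries at least $(\eps/C)^{\eps^{-9n}}$, where $\eps$ is given by~\eqref{eq:eps}.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:nec} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii), and for $k\le t$ put
\[
v(k)=\frac{A(k:0)\one}{\|A(k:0)\|},\qquad \pi^{(t)}(k)=\frac{A(t:k)^T\one}{\|A(t:k)\|}.
\]
By Proposition~\ref{prop:main}(a), these are stochastic vectors with entries at least $1/(nR_*)\ge R_*^{-2}\ge(\eps/C)^{\eps^{-9n}}$. The sequence $v$ is a right Perron sequence. For $k<t$, the vector $A^T(k)\pi^{(t)}(k+1)$ is a multiple of $\pi^{(t)}(k)$, and by~\eqref{eq:norm} the multiplier lies in $[1/(nR_*),n]$. By a diagonal argument, $\pi^{(t)}(k)$ converges for every $k$ along some sequence $t\to\infty$. The limit is a left Perron sequence with the same lower bound.
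\end{proof}

Each hypothesis of~\cite{PFT} simplifies this criterion in its own way. Stochasticity disposes of growth balance.

\begin{corollary}[\textbf{Class $\ps$ without Aperiodicity}]\label{cor:stoch}
A stochastic chain has a uniformly positive absolute probability sequence if and only if it is jet-reciprocal.
\end{corollary}

\begin{proof}
Apply the equivalence of (i) and (ii), with $v(k)=\one/n$.
\end{proof}

Strong aperiodicity disposes of non-constant jets. The following lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:fixed}
Suppose $A(k)\ge\gamma I$ for all $k$, where $\gamma>0$. Then each step at which a jet changes contributes at least $\gamma$ to its total flow. Moreover, the chain is jet-reciprocal if and only if it is approximately reciprocal. Given $p_0$ and $\beta$, one can take $\alpha^{-1}=p_0^{-1}+\gamma^{-1}(3\beta/p_0+2n+1)$.
\end{lemma}

Corollary~\ref{cor:stoch} and Lemma~\ref{lem:fixed} together give \cite[Theorem 1]{PFT}.

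The lower bound in Theorem~\ref{thm:main} is very small, but its form cannot be improved.

\begin{proposition}[\textbf{Sharpness of the Lower Bound}]\label{prop:sharp}
Let $n\ge3$ and $b\ge16n^2$ be integers. There is a strongly aperiodic substochastic chain that satisfies \eqref{eq:R} and~\eqref{eq:G} with
\[
\alpha=\frac1{40n+9},\qquad\delta=\frac1{8nb},\qquad C=8n,
\]
and for which every right Perron sequence has $\inf_{i,k}v_i(k)\le2^{-b^{n-2}/2}$.
\end{proposition}

The construction is in Appendix~\ref{app:sharp}. For these chains $1/\eps=16n^2b\le b^2$. Hence the best common lower bound $p$ for their left and right Perron sequences satisfies
\[
\frac{n-2}{2}\log\frac1\eps-2\ \le\ \log\log\frac1p\ \le\ (9n+1)\log\frac1\eps .
\]

We turn to uniqueness. In Class $\pss$, every stochastic vector $v(0)$ starts a right Perron sequence, so on the right one can only ask whether the initial vector is forgotten. Part (a) below addresses this.

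\begin{theorem}[\textbf{The Uniqueness Assertion for Non-Negative Chains}]\label{thm:unique}
Let a non-negative chain be jet-reciprocal and growth-balanced. Let $\pi$ and $v$ be left and right Perron sequences with entries at least $p>0$.
\begin{enumerate}[(a)]
\item There are $c,c'>0$, depending only on $n$ and $p$, such that for all $i,j$ and $s\le t$,
\[
\left|\frac{A_{ij}(t:s)}{\mu(t:s)}-\frac{v_i(t)\pi_j(s)}{\pi^T(s)v(s)}\right|\le c'e^{-c\,\varphi(s,t)}.
\]
\item The sequence $\pi$ is the only left Perron sequence if and only if the chain has the infinite jet-flow property. In that case $\varphi(s,t)\to\infty$ as $t\to\infty$, for every $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\alpha,\delta,C$ from Proposition~\ref{prop:nec}, and $P,w$ from Lemma~\ref{lem:doob}.

(a) Starting from $s$, divide $[s,t]$ into consecutive shortest intervals on which $\varphi>1/\eps$, say $q$ of them, and a remainder on which $\varphi\le1/\eps$. Each of the $q$ intervals has $\varphi\le1/\eps$ once its last step is removed. Concatenate minimizing jets on these shortened intervals and on the remainder. Each connecting step costs at most $n$, so
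\[
\varphi(s,t)\le(q+1)(n+1/\eps).
\]
By Proposition~\ref{prop:main}(b), the product of the $P(k)$ over each of the $q$ intervals has all entries at least $p/R_*$. Such a stochastic matrix shrinks the difference between the largest and smallest entries of a vector by a factor of at most $1-p/R_*$. If $w'$ is any absolute probability sequence of $\{P(k)\}$, then $w'_j(s)$ is an average of the entries in column $j$ of $P(t:s)$. Hence
\begin{equation}\label{eq:contract}
|P_{ij}(t:s)-w'_j(s)|\le(1-p/R_*)^q .
\end{equation}
Take $w'=w$ and multiply by $v_i(t)/v_j(s)\le1/p$ to obtain (a).

(b) Assume the infinite jet-flow property. The function $\varphi(s,\cdot)$ is non-decreasing. If it were bounded, a diagonal argument would give a proper jet on $[s,\infty)$ of finite flow. Extending this jet to $[0,\infty)$ adds at most $ns$ to its flow, a contradiction. So $\varphi(s,t)\to\infty$, and \eqref{eq:contract} determines $w'(s)$ for every $s$. Uniqueness follows from Lemma~\ref{lem:doob}(b).

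Conversely, let $J$ be a proper jet on $[0,\infty)$ with $F(J)<\infty$, and choose $i_t\in J(t)$. Along some sequence $t\to\infty$, row $i_t$ of $P(t:k)$ converges for every $k$. The limits form an absolute probability sequence $w'$. By Lemma~\ref{lem:doob}(c), $\sum_{i\in J(k)}w'_i(k)\to1$ as $k\to\infty$. But $\sum_{i\in J(k)}w_i(k)\le1-p^2$, so $w'\ne w$.
\end{proof}

\begin{corollary}[\textbf{Strongly Aperiodic Non-Negative Chains}]\label{cor:aper}
A strongly aperiodic non-negative chain belongs to $\pss$ if and only if it is approximately reciprocal and there are $\delta,C>0$ such that, for all $\emptyset\ne S\subsetneq[n]$ and $s\le t$,
\[
\sum_{k=s}^{t-1}\big(\|A_{S\bar S}(k)\|+\|A_{\bar SS}(k)\|\big)\le\delta
\ \Longrightarrow\
\|A_{\bar S}(t-1)\cdots A_{\bar S}(s)\|\le C\,\|A_S(t-1)\cdots A_S(s)\|.
\]
In that case its left Perron sequence is unique if and only if its infinite flow graph is connected.
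\end{corollary}

\begin{proof}
We may assume $\delta<\gamma$. By Lemma~\ref{lem:fixed}, a jet with $F(J)\le\delta$ is constant, and a jet of finite flow is eventually constant. Now apply the second part of that lemma and Theorems \ref{thm:main} and~\ref{thm:unique}.
\end{proof}

\subsection{Some Interpretations of the Main Results}

\begin{enumerate}
\item \textit{A Single Matrix:} A non-zero non-negative matrix has positive left and right eigenvectors exactly when, after a permutation of the indices, it is a direct sum of irreducible blocks with a common spectral radius \cite[Chapter XIII]{Gan}. Jet reciprocity is the time-varying form of the absence of one-way links between blocks. Growth balance is the time-varying form of the equality of the spectral radii.

\item \textit{Population Dynamics:} Consider two habitats with fading migration and a fading difference in fertility. Before normalization, let
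\[
A(k)=\begin{pmatrix}1&(k+1)^{-a}\\(k+1)^{-a}&\exp(-(k+1)^{-b})\end{pmatrix},\qquad a,b>0.
\]
By Corollary~\ref{cor:aper}, this chain is in $\pss$ if and only if, for some $\delta>0$, the sums of $(k+1)^{-b}$ are bounded over the intervals on which the sum of $(k+1)^{-a}$ is at most $\delta$. This happens exactly when $b\ge a$ or $b>1$. Thus the fertility gap must be dominated by migration or be summable. In that case the reproductive values are unique exactly when $a\le1$.
\end{enumerate}

\subsection{Continuous Time}

Let $A:[0,\infty)\to\R^{n\times n}$ be locally integrable, with non-negative off-diagonal entries. The diagonal is arbitrary, and no normalization is imposed. Let $\Phi(t,s)$ and $\Phi^S(t,s)$ be the transition matrices of $\dot x=A(t)x$ and $\dot z=A_S(t)z$. Both are non-negative for $s\le t$.

Families of stochastic vectors $\pi(t)$ and $v(t)$ are left and right Perron sequences if, for all $s\le t$, the vectors $\pi^T(t)\Phi(t,s)$ and $\Phi(t,s)v(s)$ are positive multiples of $\pi^T(s)$ and $v(t)$, respectively. The infinite flow graph is defined with integrals in place of sums. Put
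\[
I_S(s,t)=\int_s^t\|A_{S\bar S}(\tau)\|\,d\tau .
\]

\begin{theorem}[\textbf{Positivity and Uniqueness in Continuous Time}]\label{thm:ct}
Uniformly positive left and right Perron sequences both exist if and only if there are $p_0,\beta,\delta,C>0$ such that, for all $\emptyset\ne S\subsetneq[n]$ and $s\le t$,
\begin{enumerate}[(i)]
\item $p_0I_S(s,t)\le I_{\bar S}(s,t)+\beta$, and
\item $\|\Phi^{\bar S}(t,s)\|\le C\|\Phi^S(t,s)\|$ whenever $I_S(s,t)+I_{\bar S}(s,t)\le\delta$.
\end{enumerate}
In that case the left Perron sequence is unique if and only if the infinite flow graph is connected.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\pi$ and $v$ have entries at least $p$. Put $x(t)=\Phi(t,0)v(0)$ and $y(t)=\pi(t)/(\pi^T(t)x(t))$. Then $y^T(t)\Phi(t,0)=y^T(0)$, so $\dot y=-A^Ty$. Consequently,
\[
\frac{d}{dt}\sum_{i\in S}y_ix_i=\sum_{i\in S,\,j\notin S}y_ia_{ij}x_j-\sum_{i\notin S,\,j\in S}y_ia_{ij}x_j .
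\]
The sum being differentiated lies in $[0,1]$, and $p^2\le y_ix_j\le1/p$. Integration gives (i).

Next, $\dot x_S\le A_Sx_S+p^{-1}\|A_{S\bar S}\|x_S$ and $\dot x_{\bar S}\ge A_{\bar S}x_{\bar S}$. If $I_S(s,t)\le p$, variation of constants gives $x_S(t)\le e\,\Phi^S(t,s)x_S(s)$ and $x_{\bar S}(t)\ge\Phi^{\bar S}(t,s)x_{\bar S}(s)$. Hence
\[
p\,\|\Phi^{\bar S}(t,s)\|\le\frac{\|x(t)\|}{\|x(s)\|}\le\frac ep\,\|\Phi^S(t,s)\|,
\]
which is (ii).

\emph{Sufficiency.} Fix $s<t$. Partition $[s,t]$ by points $t_k$ so that $h_k=\int_{t_k}^{t_{k+1}}\|A\|\le h\le1/2$, and put $B(k)=I+\int_{t_k}^{t_{k+1}}A$. This matrix is non-negative, its diagonal entries are at least $1/2$, and its row sums lie in $[1/2,3/2]$.

For each non-empty $S\subset[n]$ we have $B_S(k)=\Phi^S(t_{k+1},t_k)+O(h_k^2)$. Products of consecutive factors of either kind have operator norm at most $\exp\int_s^t\|A\|$. By telescoping, $B_S(l-1)\cdots B_S(k)-\Phi^S(t_l,t_k)\to0$ as $h\to0$, uniformly in $k\le l$. Also, $\|\Phi^S(t_l,t_k)\|\ge\exp(-\int_s^t\|A\|)$.

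After normalization, the finite chain $\{B(k)\}$ is strongly aperiodic with $\gamma=1/3$ and approximately reciprocal with constants $p_0/3$ and $\beta$. For small $h$, the preceding paragraph shows that it satisfies~\eqref{eq:G} with constants $\min\{\delta/2,1/4\}$ and $2C$, since jets of flow at most $1/4$ are constant. Lemma~\ref{lem:fixed} and Proposition~\ref{prop:main} therefore bound $\rho$ of its product by a constant $R$ independent of $s$, $t$ and $h$. Letting $h\to0$ gives $\rho(\Phi(t,s))\le R$.

Thus $v(t)=\Phi(t,0)\one/\|\Phi(t,0)\|$ is a uniformly positive right Perron sequence. The vectors $\Phi(\tau,t)^T\one/\|\Phi(\tau,t)\|$ have entries at least $1/(nR)$, and for $t=0$ they converge along some sequence $\tau\to\infty$. Since $\Phi(t,0)$ is invertible, they then converge for every $t$. The limit is a uniformly positive left Perron sequence.

\emph{Uniqueness.} Choose $0=t_0<t_1<\cdots$ tending to infinity, with $h_k\le1/4$ and $\sum_kh_k^2<\infty$. The chain $\{\Phi(t_{k+1},t_k)\}$ is strongly aperiodic and belongs to $\pss$. It has the same infinite flow graph as $A$, because $\Phi(t_{k+1},t_k)=B(k)+O(h_k^2)$. Restriction to the times $t_k$ is a bijection between the left Perron sequences of the two systems. Corollary~\ref{cor:aper} completes the proof.
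\end{proof}

\section{Applications}\label{sec:app}

\subsection{Robustness of Class $\ps$}

Membership in Class $\ps$ depends only on the orders of magnitude of the weights, whether or not the chain is aperiodic.

\begin{corollary}
Let $\{A(k)\}$ and $\{B(k)\}$ be stochastic chains with $\kappa^{-1}A(k)\le B(k)\le\kappa A(k)$ for some $\kappa\ge1$ and all $k$. If one of them belongs to $\ps$, so does the other.
\end{corollary}

\begin{proof}
Condition~\eqref{eq:R} passes from one chain to the other with $\alpha$ replaced by $\alpha/\kappa^2$. Apply Corollary~\ref{cor:stoch}.
\end{proof}

\subsection{Averaging with Losses}

The following test involves no matrix products. It allows an infinite total deviation from stochasticity, provided that the deviation accumulates only while the network is mixing.

\begin{corollary}
Let a chain be jet-reciprocal, and let $r(k)$ be the smallest row sum of $A(k)$. Suppose there are $\delta,B>0$ such that $\sum_{k=s}^{t-1}(1-r(k))\le B$ whenever $\varphi(s,t)\le\delta$. Then the chain belongs to $\pss$.
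\end{corollary}

\begin{proof}
We may assume $\delta\le\alpha/2$. Let $J$ be proper with $F(J)\le\delta$, and let $c_k$ be its inflow at step $k$. The row sums of $A^J(k)$ are at least $r(k)-c_k$, which is at least $\alpha/2$ by Lemma~\ref{lem:basic}(c) in Appendix~\ref{app:aux}. Since $x\ge e^{-2(1-x)/\alpha}$ on $[\alpha/2,1]$, we get $N(J)\ge e^{-2(B+\delta)/\alpha}$. Normalized matrices are substochastic, so $N(\bar J)\le n$. Hence the chain is growth-balanced, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Ratio Consensus without Mass Conservation}

In ratio consensus, the agents run two copies of a linear iteration and divide one by the other. Stationary random versions are analyzed in~\cite{GG}. The next statement needs neither stationarity nor column-stochasticity.

\begin{corollary}
Let a chain be jet-reciprocal and growth-balanced, with the infinite jet-flow property. Let $x(k+1)=A(k)x(k)$ and $z(k+1)=A(k)z(k)$, where $x(0)\in\R^n$ and $z(0)$ is positive. Then, for every $i$,
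\[
\frac{x_i(k)}{z_i(k)}=\frac{\pi^T(0)x(0)}{\pi^T(0)z(0)}+O\big(e^{-c\,\varphi(0,k)}\big),
\]
and the error tends to zero as $k\to\infty$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:unique} with $s=0$ to the numerator and the denominator, and use $v_i(k)\ge p$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Jet reciprocity and growth balance characterize the non-negative chains that have uniformly positive Perron sequences on both sides. For stochastic chains the second condition is automatic, and for strongly aperiodic chains fixed cuts suffice. When both simplifications apply, the criterion becomes the approximate reciprocity of~\cite{PFT}.

We have characterized positivity on one side alone only for jet-reciprocal chains. In general, growth balance remains necessary by Proposition~\ref{prop:nec}, but we do not give a criterion for that case.

\appendix
\section*{Appendices}

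\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\rho(MM')\le\rho(M)\rho(M')$.
\item Assume~\eqref{eq:R}, and let $J$ be a jet on $[s,t]$. If $J(s)\ne\emptyset$ and $\Out(J)<\alpha$, or if $J(t)\ne\emptyset$ and $\In(J)<\alpha$, then no $J(k)$ is empty.
\item Under~\eqref{eq:R}, all row sums and column sums of every $A(k)$ are at least $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each row sum of $MM'$ lies between the product of the smallest row sums of the two factors and the product of the largest. The same holds for column sums.

(b) If $J(k)=\emptyset$, then \eqref{eq:R} fails on $[s,k]$ in the first case and on $[k,t]$ in the second.

(c) Apply~\eqref{eq:R} to the jets $(\emptyset,\{i\})$ and $(\{i\},\emptyset)$ on $[k,k+1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
An index that enters a jet contributes its diagonal entry to the inflow, and an index that leaves contributes its diagonal entry to the outflow. This proves the first claim. For constant jets, \eqref{eq:R} gives approximate reciprocity with $p_0=\alpha$ and $\beta=n$.

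Conversely, assume approximate reciprocity. Let $J$ be a jet on $[s,t]$ that is not identically empty, and put $X=\In(J)+|J(s)|$. Count each member of $J(s)$, and each later entry of an index, as an arrival. Every arrival contributes at least $\gamma$ to $X$, so there are between $1$ and $X/\gamma$ arrivals. Neither the number of departures nor $|J(t)|$ exceeds the number of arrivals. Hence $J$ changes at no more than $2X/\gamma$ steps, and these separate at most $3X/\gamma$ intervals on which $J$ is constant.

On each such interval, $\Out\le(\In+\beta)/p_0$. Each remaining step contributes at most $n$ to the outflow. Therefore
\[
\Out(J)+|J(t)|\le\frac X{p_0}+\frac{3X}{\gamma}\cdot\frac\beta{p_0}+\frac{2nX}\gamma+\frac X\gamma .
\]
This is the second inequality in~\eqref{eq:R}. The first follows by reversal.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We prove a bound on $\rho$ for every nearly closed jet, by induction on its size. As long as some part of the jet has very little influence on the rest, the product is nearly block triangular and the inductive hypothesis controls it (Steps 1 and 2). At the first time when no such part exists, the columns of the product are comparable entry by entry, and they remain so afterwards (Steps 3 and 4).

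Put $m=\lceil\eps^{-2}\rceil$ and $R_r=(C/\eps)^{\eps^{-9(r-1)}}$, so that $R_n=R_*$. Since $\eps\le1/(2n)\le1/4$ and $m\le2\eps^{-2}$,
\begin{equation}\label{eq:const}
R_r\ge C/\eps\ge2nC/\alpha\ge4,\qquad 96nm^2\le192\,\eps^{-5}\le\eps^{-9}.
\end{equation}

For $r\in[n]$, call a jet $J$ \emph{$r$-admissible} if
\[
1\le|J(k)|\le r\quad\text{for all }k,\qquad F(J)\le(n-r)\eps .
\]
This property passes to subintervals, and the constant jet $[n]$ is $n$-admissible. An admissible jet has $F(J)<\min\{\alpha,\delta\}/2$. By Lemma~\ref{lem:basic}(c) and~\eqref{eq:norm}, it follows that
\begin{equation}\label{eq:onestep}
\text{all row sums and column sums of $A^J(k)$ lie in $[\alpha/2,\,n]$.}
\end{equation}
In particular, products of these matrices have no zero rows or columns.

\medskip\noindent\textbf{Claim.} \emph{Every $r$-admissible jet $J$ on $[s,t]$ satisfies $\rho(A^J(t:s))\le R_r$.}
\medskip

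We use only \eqref{eq:norm}, \eqref{eq:R} and~\eqref{eq:G}, so both the hypotheses and the claim are invariant under reversal. The case $r=1$ is trivial. Assume the claim for some $r<n$, and put
\[
R=R_r,\qquad\eta=R^{-4},\qquad Q=R^{6m},\qquad L=Q^4 .
\]
Note that $\eta\le\eps\le\alpha/4$.

Fix an $(r+1)$-admissible jet $J$ on $[s,t]$. For a jet $H\subset J$ on a subinterval $[k_0,k_1]$, write $H'=J\setminus H$, and define its flows within $J$ by
\[
\inn(H)=\sum_{k=k_0}^{k_1-1}\ \sum_{i\in H(k+1)}\ \sum_{j\in H'(k)}a_{ij}(k),\qquad\out(H)=\inn(H').
\]
Call $H$ a \emph{separator} on $[k_0,k_1]$ if
\[
H(k_0)\ne\emptyset,\qquad H'(k_1)\ne\emptyset,\qquad\out(H)\le\eta .
\]
For a separator, both $\Out(H)$ and $\In(H')$ are at most $\eta+F(J)<\alpha$. By Lemma~\ref{lem:basic}(b), neither $H$ nor $H'$ is ever empty. Hence a separator restricts to a separator on every subinterval. Also, \eqref{eq:R} gives $\In(H)\le(\alpha+n)/\alpha-1=n/\alpha$, so every separator satisfies
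\begin{equation}\label{eq:budget}
\inn(H)+\out(H)\le n/\alpha+\eta\le1/\eps .
\end{equation}
Call a separator \emph{light} if $\inn(H)+\out(H)\le\eps$.

\medskip\noindent\textbf{Step 1: Intervals with a light separator.} Let $H$ be a light separator on $[k_0,k_1]$. We show that
\begin{align}
\rho(A^J(k_1:k_0))&\le R^5,\label{eq:light1}\\
\big(A^J(k_1:k_0)\one\big)_i&\le R^3\big(A^H(k_1:k_0)\one\big)_i\qquad\text{for all }i\in H(k_1).\label{eq:light2}
\end{align}

The jets $H$ and $H'$ have at most $r$ members at each time, and their total flows are at most $F(J)+\eps\le(n-r)\eps$. So they are proper and $r$-admissible. On each subinterval, \eqref{eq:G} gives $N(H')\le N(\bar H)\le CN(H)$, and likewise $N(H)\le CN(H')$.

Write $A^J(k)=D(k)+E(k)+G(k)$. Here $D(k)$ consists of the blocks $A^H(k)$ and $A^{H'}(k)$, the matrix $E(k)$ consists of the entries counted in $\inn(H)$, and $G(k)$ of those counted in $\out(H)$. Let $d(k)=D(k:k_0)\one$. With growth measured on $[k_0,k]$, the inductive hypothesis places the entries of $d(k)$ indexed by $H(k)$ between $N(H)/(nR)$ and $N(H)$. The same holds for $H'$. Hence any two entries of $d(k)$ are within a factor $nCR$. Applying~\eqref{eq:onestep} to $H$ and $H'$, we obtain
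\[
\frac{d_j(k)}{d_i(k+1)}\le\frac{2nCR}{\alpha}\le R^2\qquad\text{for all }j\in J(k),\ i\in J(k+1).
\]
For $M\in\{D,E,G\}$, put $\hat M(k)=\diag(d(k+1))^{-1}M(k)\diag(d(k))$. Then $\hat D(k)$ is stochastic, $\sum_k\|\hat E(k)\|\le R^2\eps$, and $\sum_k\|\hat G(k)\|\le R^2\eta$.

Expand a product of consecutive matrices $\hat D(k)+\hat E(k)$. Every term with two or more factors $\hat E$ vanishes, because neither $\hat D$ nor $\hat E$ leads from $H$ back to $H'$. So the product has row sums at most $1+R^2\eps\le R^2$.

Now expand the product of the matrices $(\hat D(k)+\hat E(k))+\hat G(k)$ over $[k_0,k_1]$. A term with $l$ factors $\hat G$ contains $l+1$ products of the preceding kind, some possibly empty. The row sums of the whole product are therefore at most
\[
R^2\prod_k\big(1+R^2\|\hat G(k)\|\big)\le R^2\exp(R^4\eta)\le R^3 .
\]
Since $d(k_0)=\one$, this gives
\[
d(k_1)\le A^J(k_1:k_0)\one\le R^3d(k_1).
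\]
This proves~\eqref{eq:light2}. It also shows that the row sums of $A^J(k_1:k_0)$ are within a factor $nCR^4\le R^5$. In the reversed chain $H'$ is a light separator, so the same bound holds for the column sums. This proves~\eqref{eq:light1}.

\medskip\noindent\textbf{Step 2: Intervals with a separator.} Let $H$ be a separator on $[k_0,k_1]$. Starting at $k_0$, take the longest interval on which $H$ is light (possibly a single time), then take one more step, and repeat until $k_1$ is reached. Each such interval, together with the step after it, contributes more than $\eps$ to $\inn(H)+\out(H)$. By~\eqref{eq:budget}, we use at most $m-1$ single steps and at most $m$ intervals. A single step has $\rho\le2n/\alpha\le R$ by~\eqref{eq:onestep}. Lemma~\ref{lem:basic}(a) and~\eqref{eq:light1} give
\begin{equation}\label{eq:sep}
\rho(A^J(k_1:k_0))\le R^{5m}R^{m-1}=Q/R .
\end{equation}

\medskip\noindent\textbf{Step 3: The first interval without a separator.} Suppose that $[s,t]$ has no separator, and let $\tau\in[s,t]$ be the first time such that $[s,\tau]$ has none. We show that
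\begin{equation}\label{eq:mix}
A^J(\tau:s)e_{j_0}\ge R_{r+1}^{-1}A^J(\tau:s)\one\qquad\text{for all }j_0\in J(s).
\end{equation}
If $\tau=s$, then $|J(s)|=1$ and there is nothing to prove. Otherwise $[s,\tau-1]$ has a separator, and \eqref{eq:sep} and~\eqref{eq:onestep} give $\rho(A^J(k_1:k_0))\le Q$ for all $s\le k_0\le k_1\le\tau$.

\smallskip
\emph{A stochastic representation.} For $k\in[s,\tau]$, put
\[
u(k)=A^J(k:s)\one,\qquad y(k)=A^J(\tau:k)^T\one,\qquad Z=\|A^J(\tau:s)\|.
\]
The entries of $u(k)$ are within a factor $Q$ of each other, and so are those of $y(k)$. Fix $j_0\in J(s)$. For indices in $J$, define
\[
x_i(k)=\frac{(A^J(k:s)e_{j_0})_i}{u_i(k)},\qquad w_i(k)=\frac{y_i(k)u_i(k)}Z,\qquad f_{ij}(k)=\frac{y_i(k+1)a_{ij}(k)u_j(k)}Z .
\]
The vectors $w(k)$ are stochastic, and
\begin{equation}\label{eq:f}
\sum_if_{ij}(k)=w_j(k),\qquad\sum_jf_{ij}(k)=w_i(k+1),\qquad\sum_jf_{ij}(k)x_j(k)=w_i(k+1)x_i(k+1).
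\end{equation}
In particular, $\min_ix_i(k)$ is non-decreasing in $k$. Since $Z=y^T(k+1)A^J(k)u(k)\le nQ^2y_i(k+1)u_j(k)$, we also have
\begin{equation}\label{eq:flower}
f_{ij}(k)\ge Q^{-3}a_{ij}(k).
\end{equation}
Inequality~\eqref{eq:mix} says that $\min_ix_i(\tau)\ge R_{r+1}^{-1}$.

\smallskip
\emph{Thresholds.} We define thresholds $\theta(k)$ such that $x(k)$ has no entry in the open interval $(\theta(k),L\theta(k))$. Let $\theta(s)=L^{-2}$, and note that $x(s)=e_{j_0}$. If $x(k+1)$ has no entry in $(\theta(k),L\theta(k))$, let $\theta(k+1)=\theta(k)$. Otherwise call $k+1$ a \emph{reset}, and choose
\[
\theta(k+1)\in\{L^{-2l}\theta(k):1\le l\le n+1\}
\]
so that $x(k+1)$ has no entry in $(\theta(k+1),L^2\theta(k+1))$. This is possible because the $n+1$ candidate intervals are disjoint.

Let $\sigma_0=s$, and let $\sigma_1<\sigma_2<\cdots$ be the resets, with $\sigma_l=\infty$ if there are fewer than $l$ of them. Define the jet
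\[
K(k)=\{i\in J(k):x_i(k)>\theta(k)\}.
\]
For $i\in K(k)$ we always have $x_i(k)\ge L\theta(k)$. At the times $\sigma_l$ we have the stronger bound $x_i(k)\ge L^2\theta(k)$.

\smallskip
\emph{The outflow of $K$ is small.} Consider the steps $k$ with $\sigma_l\le k<\min\{\sigma_{l+1},\tau\}$, for which $\theta(k)$ has a constant value $\theta$. We use the argument behind Doob's upcrossing inequality. Put
\[
z(k)=\sum_iw_i(k)\,(\theta-x_i(k))_+\in[0,\theta],\qquad U=\{i\in J(k+1):x_i(k+1)\le\theta\}.
\]
We have $\theta-x_j(k)\ge0$ for $j\notin K(k)$, and $\theta-x_j(k)\le-(L-1)\theta$ for $j\in K(k)$. So~\eqref{eq:f} gives
\[
z(k+1)=\sum_{i\in U}\sum_jf_{ij}(k)(\theta-x_j(k))\le z(k)-(L-1)\theta\sum_{i\in U}\sum_{j\in K(k)}f_{ij}(k).
\]
The set $U$ contains $J(k+1)\setminus K(k+1)$, because $\theta(k+1)\le\theta$. Summing over $k$ and using~\eqref{eq:flower}, we see that these steps contribute at most $Q^3/(L-1)$ to $\out(K)$. Let $\sigma=\min\{\sigma_m,\tau\}$. On $[s,\sigma]$ we obtain
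\begin{equation}\label{eq:outK}
\out(K)\le\frac{mQ^3}{L-1}\le\frac{2m}{R^{6m}}\le\eta .
\end{equation}

\smallskip
\emph{The jet $K$ fills $J$ by time $\sigma$.} Suppose that $K(\sigma)\ne J(\sigma)$. Since $K(s)=\{j_0\}$, inequality~\eqref{eq:outK} shows that $K$ is a separator on $[s,\sigma]$. Hence $\sigma\ne\tau$, and so $\sigma=\sigma_m$. By~\eqref{eq:budget}, $\inn(K)+\out(K)\le m\eps$ on $[\sigma_0,\sigma_m]$. Therefore $K$ is a light separator on at least one of the $m$ intervals $[k_0,k_1]=[\sigma_l,\sigma_{l+1}]$.

Write $M=A^J(k_1:k_0)$ and $\theta=\theta(k_0)$. For every $i\in K(k_1)$, inequality~\eqref{eq:light2} gives
\[
x_i(k_1)=\frac{\sum_jM_{ij}u_j(k_0)x_j(k_0)}{\sum_jM_{ij}u_j(k_0)}
\ge\frac{L^2\theta}{Q}\cdot\frac{\big(A^K(k_1:k_0)\one\big)_i}{(M\one)_i}
\ge\frac{L^2\theta}{QR^3}\ge L\theta .
\]
But $k_1$ is a reset, so some $x_i(k_1)$ lies in $(\theta,L\theta)$. That index belongs to $K(k_1)$, because $\theta(k_1)<\theta$. This is a contradiction.

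Thus $K(\sigma)=J(\sigma)$. At most $m$ resets have occurred by time $\sigma$, so by~\eqref{eq:const},
\[
\min_ix_i(\tau)\ge\min_ix_i(\sigma)>\theta(\sigma)\ge L^{-2-2(n+1)m}\ge L^{-4nm}=R^{-96nm^2}\ge R_{r+1}^{-1}.
\]
This proves~\eqref{eq:mix}.

\medskip\noindent\textbf{Step 4: Conclusion.} If $[s,t]$ has a separator, then $\rho(A^J(t:s))\le Q\le R_{r+1}$ by Step 2. If it has none, multiply~\eqref{eq:mix} on the left by $A^J(t:\tau)$ to obtain
\begin{equation}\label{eq:final}
A^J(t:s)e_j\ge R_{r+1}^{-1}A^J(t:s)\one\qquad\text{for all }j\in J(s).
\end{equation}
In both cases the column sums of $A^J(t:s)$ are within a factor $R_{r+1}$. By reversal, so are the row sums. This proves the claim.

Part (a) of the proposition is the claim for the constant jet $J=[n]$. For this $J$, a separator is a proper jet, and its total flow is at most $1/\eps$ by~\eqref{eq:budget}. If $\varphi(s,t)>1/\eps$, there is therefore no separator on $[s,t]$, and part (b) is~\eqref{eq:final} with $r=n-1$. \qed

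\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{Construction.} Let $h=1/(4nb)$. For $T\subset[n]$ with $|T|\ge2$ and $\ell\in T$, we define a \emph{word} $W(T,\ell)$. It is a finite list of $n\times n$ matrices, in time order, that act as the identity outside $T$.

If $|T|=2$, the word consists of one diagonal matrix, with entry $1/8$ at the index in $T\setminus\{\ell\}$ and $1$ elsewhere. If $|T|\ge3$, let $H=T\setminus\{\ell\}$, let $\ell_1,\ell_2$ be the two smallest elements of $H$, and put $W_a=W(H,\ell_a)$ for $a=1,2$. Define the \emph{star matrices}
\[
U=I+h\sum_{i\in H}e_i(e_\ell-e_i)^T,\qquad U'=I+h\sum_{i\in H}e_\ell(e_i-e_\ell)^T .
\]
The word $W(T,\ell)$ consists of $b$ copies of $(W_1,U,W_2,U)$ followed by $b$ copies of $(U',W_1,U',W_2)$.

The chain is $W([n],n)$ followed by identity matrices. All its matrices are substochastic, with largest row sum $1$ and diagonal entries at least $\gamma=1/8$. Since $(1-nh)^{2b}\ge1-2bnh=1/2$,
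\begin{equation}\label{eq:leader}
\text{the product of the $(\ell,\ell)$ entries of the matrices in $W(T,\ell)$ is at least $1/2$.}
\end{equation}

\smallskip
\emph{Jet reciprocity.} Fix $S\subset[n]$. By induction, the sum of the matrices in a complete word is symmetric, so a complete word has zero net flow across the cut $(S,\bar S)$. An initial segment of the chain contains at most one incomplete word of each size $|T|$. The matrices $U,U'$ of that word contribute a net flow of absolute value at most $2bnh=1/2$. Hence the net flow is at most $n/2$ in absolute value on initial segments, and at most $n$ on every interval. The chain is therefore approximately reciprocal with $p_0=1$ and $\beta=n$. Lemma~\ref{lem:fixed} gives~\eqref{eq:R} with $\alpha^{-1}=40n+9$.

\smallskip
\emph{Growth balance.} Consider a proper jet of total flow at most $\delta=h/2$. Since $\delta<\gamma$, it is a constant jet $S$, and no star matrix in its interval has a non-zero entry across $(S,\bar S)$. The trailing identity matrices do not affect its growth. We show by induction on $|T|$ that $N(S)\ge1/8$ on every such segment of $W(T,\ell)$.

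This is clear for $|T|=2$. Let $|T|\ge3$. If $S$ contains $\ell$ or an index outside $T$, then the path that stays at this index has weight at least $1/2$, by~\eqref{eq:leader}. Otherwise $S\subset H$, and both $U$ and $U'$ have entries across the cut. The segment then lies within a single copy of $W_1$ or $W_2$, and the inductive hypothesis applies. Since $N(\bar S)\le n$, condition~\eqref{eq:G} holds with $C=8n$.

\smallskip
\emph{Concentration.} Take the $T\times T$ block of the backward product of $W(T,\ell)$, and sum all its entries except the $(\ell,\ell)$ entry. Let $\zeta_r$ be the largest such sum over all $(T,\ell)$ with $|T|=r$. Thus $\zeta_2=1/8$.

Let $|T|=r+1\ge3$, and let $M_a$ be the $H\times H$ block of the product of $W_a$. The $(\ell_2,\ell_2)$ entry of $M_2$ multiplies row $\ell_2$ of $M_1$, whose sum is at most $\zeta_r$. The other entries of $M_2$ sum to at most $\zeta_r$. Both matrices are substochastic, so $\|M_2M_1\|\le2\zeta_r$.

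Let $X$ and $Y$ be the $T\times T$ blocks of the products of the first and second halves of $W(T,\ell)$. No matrix in the first half leads from $H$ to $\ell$, and no matrix in the second half leads from $\ell$ to $H$. Hence
\[
X_{\{\ell\}H}=0,\qquad Y_{H\{\ell\}}=0,\qquad X_H\le(M_2M_1)^b,\qquad Y_H\le(M_2M_1)^b .
\]
The column sums of $Y$ are at most $n$, and the row sums of $X$ are at most $1$. So the columns of $YX$ indexed by $H$ have total weight at most $n(2\zeta_r)^b$, and the rows indexed by $H$ have total weight at most $(2\zeta_r)^b$. Since $2^b\ge4(n+1)$,
\[
4\zeta_{r+1}\le4(n+1)(2\zeta_r)^b\le(4\zeta_r)^b,\qquad\text{and hence}\qquad4\zeta_n\le2^{-b^{n-2}}.
\]

Finally, let $t$ be the length of $W([n],n)$, and let $v$ be a right Perron sequence with all entries at least $p>0$. By~\eqref{eq:leader}, $\|A(t:0)v(0)\|\ge p/2$. Therefore
\[
p\le v_1(t)=\frac{(A(t:0)v(0))_1}{\|A(t:0)v(0)\|}\le\frac{2\zeta_n}{p},
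\]
and so $p^2\le2^{-b^{n-2}}$. \qed

\end{document}
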